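# Defending Against an Unknown Number of Corrupted Agents: The Exact Price of Budget-Agnostic Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarially robust Nash equilibrium (ARNEQ) protects each agent of a Markov game against a given number of corrupted peers. We ask how close a single policy profile can come to being an ARNEQ for all the budgets $0,1,\dots,k$ at once, and we answer exactly. Normalize payoffs to $[0,1]$. Every Markov game has a profile whose equilibrium gap at each budget $j$ is at most $\epsilon_j$, after every history, if and only if

$$\epsilon_0\cdots\epsilon_{m-1}+\epsilon_m\cdots\epsilon_k\ge 1\qquad\text{for } m=1,\dots,k .$$

The best common tolerance is therefore $1/2$ for $k=1$, $(\sqrt5-1)/2$ for $k=2$, $1/\sqrt2$ for $k=3$, and $1-(\ln 4)/k+O(k^{-2})$ in general. Stationary policies attain the entire region through a simple rule that selects a budget in each state. The converse holds even for policies with unlimited memory. If the gap is measured only at the initial distribution, tolerance $1/2$ is achievable for every $k$.

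## 1 Introduction

Agents trained together may be deployed next to peers that have failed or been taken over. Nika et al. (2024) introduced the ARNEQ for this situation. Each agent maximizes its worst-case return when any $k$ of the others may act against it and the rest follow their policies. They proved that such an equilibrium exists in every finite general-sum Markov game.

An ARNEQ does not require knowing *which* agents are corrupted, but it is tuned to *how many*. The experiments of Nika et al. suggest that this matters in some environments and not in others. In Independent Spread, the best policy at each tested budget is the one trained for that budget. In Pursuit, one policy is best at all of them. Since a designer rarely knows the budget, we ask:

> *How close can one profile come to being an ARNEQ for every budget up to $k$?*

There is reason to hope for a good answer. The threats are nested, so a guarantee against a strong attacker also holds against a weak one, and agents can randomize between cautious and bold play. The difficulty is that an ARNEQ imposes a condition in every state. A compromise made late in the game lowers the value of reaching that point, which can force a further compromise earlier. We determine exactly how these losses compound.

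- First, we give explicit inequalities on the tolerances $(\epsilon_0,\dots,\epsilon_k)$ under which every Markov game has a stationary profile meeting all of them. The existence theorem of Nika et al. is the corner case in which one tolerance is $0$ and the others are $1$.
- Second, we prove that these inequalities are necessary, even for history-dependent policies.
- Third, we show that the loss tends to $1$ with $k$ only because the guarantee is required in every state.
- Finally, we give the response rule behind the existence result. It needs only the $k+1$ ordinary robust best responses. It also settles the corresponding question for robust MDPs with nested uncertainty sets.

### 1.1 Other Related Work

#### 1.1.1 Corrupted agents in games and MARL.

Equilibria with faulty or malicious players go back to Eliaz (2002) and Moscibroda et al. (2006). In cooperative multi-agent reinforcement learning (MARL), Li et al. (2024) place a prior on who is corrupted, and Sun & Wang (2026) learn online against a fixed hidden coalition. Liu et al. (2024) observe that worst-case defenses do poorly against weak attacks, and they adapt among several policies over repeated episodes. We use no prior and consider a single deployment. We know of no earlier nontrivial guarantee for ARNEQs that covers even two budgets simultaneously.

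#### 1.1.2 Minimax regret.

Minimax regret in uncertain MDPs has mainly been studied as a computational problem for a given instance (Xu & Mannor, 2009; Rigter et al., 2021), recently with sets of policies (Lutz et al., 2026; Engelen et al., 2026). We instead characterize the guarantees available in all instances. The one-round version of our problem resembles pricing against an unknown valuation, where the minimax regret is $1/e$ (Bergemann & Schlag, 2008).

Requiring approximate optimality after every history follows Mailath et al. (2005). The closest work in spirit is that of Schlag & Zapechelnyuk (2021a;b), who evaluate performance under ambiguity at every decision point. They obtain performance bounds for sequential search, and existence of compromise equilibria in extensive-form games.

#### 1.1.3 Markov games.

We use Shapley's (1953) theorem on zero-sum games and the fixed-point approach of Fink (1964), which Kardeş et al. (2011) extended to robust games. The new ingredients are the response rule and the matching lower bound.

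## 2 Problem Formulation

**Notation.** We write $\Delta(X)$ for the distributions on $X$, $\langle\cdot,\cdot\rangle$ for the inner product, and $t^+=\max\{t,0\}$. Empty products equal $1$.

### 2.1 Preliminaries

A finite Markov game has players $\mathcal N=\{1,\dots,n\}$, states $\mathcal S$, action sets $\mathcal A_i$, rewards $\mathcal R_i(s,a)\in[0,1]$, transitions $\mathcal P(s,a)\in\Delta(\mathcal S)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Player $i$'s payoff is $(1-\gamma)\sum_{t\ge0}\gamma^t\mathcal R_i(s_t,a_t)\in[0,1]$.

A history $h$ lists the past states, the executed joint actions and the current state. A policy maps histories to $\Delta(\mathcal A_i)$. It is *stationary* if it depends only on the current state. Throughout, $1\le k<n$.

### 2.2 Attack Model

We use the attacker in the definition of an ARNEQ. In each round, a *$j$-attack on player $i$* observes the history and picks a set $K\subseteq\mathcal N\setminus\{i\}$ with $|K|\le j$, together with actions $a_K$. The remaining players then draw their actions independently from their policies. The set $K$ may change between rounds.

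For a profile $\pi$, let $W^\pi_{i,j}(h)$ be the infimum over $j$-attacks of player $i$'s expected payoff from $h$ onward, with discounting restarted at $h$. A player who knew $j$ could secure

$$V^\pi_{i,j}(h)=\sup_{\pi_i'}W^{(\pi_i',\pi_{-i})}_{i,j}(h).$$

We call $V^\pi_{i,j}-W^\pi_{i,j}$ the *gap at budget $j$*. We drop $\pi$ and $i$ when they are clear.

Suppose that $\pi_{-i}$ is stationary. For $x\in\Delta(\mathcal A_i)$ and $f\in\mathbb R^{\mathcal S}$, put

$$T_j(s,x,f)=\min_{K,\,a_K}\ \mathbb E\big[(1-\gamma)\mathcal R_i(s,a)+\gamma\langle\mathcal P(s,a),f\rangle\big].$$

The minimum is over the choices of a $j$-attack. In the expectation, $a_i\sim x$ and the other uncorrupted players follow $\pi_{-i}(s)$. The function $T_j$ is concave in $x$ and nonincreasing in $j$. In $f$, it is monotone and $\gamma$-Lipschitz for the sup norm.

Player $i$ and its attacker play a finite zero-sum discounted game. By Shapley (1953), $V_j$ depends only on the current state, as does $W_j$ when $\pi_i$ is stationary. They are the unique solutions of

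$$V_j(s)=\max_xT_j(s,x,V_j),\qquad W_j(s)=T_j(s,\pi_i(s),W_j).$$

Thus an ARNEQ for budget $j$ (Nika et al., 2024, Definition 2, with its robust value vectors) is a stationary profile whose gap at budget $j$ vanishes for every player and state.

### 2.3 Defense Objective

**Definition 1** *Let $\epsilon=(\epsilon_0,\dots,\epsilon_k)\in[0,1]^{k+1}$. A profile $\pi$ is an $\epsilon$-agnostic ARNEQ if*

$$V^\pi_{i,j}(h)-W^\pi_{i,j}(h)\le\epsilon_j$$

*for every player $i$, budget $j\in\{0,\dots,k\}$ and history $h$.*

Setting $\epsilon_j=1$ removes the requirement at budget $j$, so the definition covers any set of candidate budgets.

**Example 1** *Take one state and $\gamma=0$. An agent chooses between a safe action worth $1/2$ and a bold action worth $1$. The bold action pays $0$ if a peer sabotages it, which the peer does only when corrupted. Each action is optimal at one of the budgets $0,1$ and has gap $1/2$ at the other. A fair coin has gap $1/4$ at both.*

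## 3 Theoretical Results

### 3.1 The Achievable Tolerances

Write $\alpha_m=\prod_{j=0}^{m-1}\epsilon_j$ and $\beta_m=\prod_{j=m}^{k}\epsilon_j$. The decisive condition is

$$\alpha_m+\beta_m\ge1\qquad\text{for all } m\in\{1,\dots,k\}.\tag{1}$$

**Theorem 1** *If $\epsilon$ satisfies (1), then every finite Markov game has a stationary $\epsilon$-agnostic ARNEQ.*

**Theorem 2** *If $\epsilon$ violates (1), then there is a finite Markov game with two actions per player that has no $\epsilon$-agnostic ARNEQ, even in history-dependent policies.*

The full proofs are in Appendices A and B.

*Proof sketch.* Condition (1) provides weights $c_0\le\dots\le c_k$. In state $s$, an agent plays optimally for the budget $l$ that maximizes $c_lV_l(s)$. Truncations of the single function $\max_lc_lV_l$ then bound the agent's payoff from below at all budgets simultaneously. Kakutani's theorem gives a profile in which all agents respond in this way.

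For the converse, we use two constructions that defeat randomization by posing the same choice many times. One uses the largest remaining budget to force excessive caution. The other uses the smallest to force excessive risk. Nesting them produces the two products in (1). □

**Corollary 1** *(i) The least $\rho$ such that every finite Markov game has a $(\rho,\dots,\rho)$-agnostic ARNEQ is the root $\rho_k\in(0,1)$ of*

$$\rho^{\lfloor (k+1)/2\rfloor}+\rho^{\lceil (k+1)/2\rceil}=1.$$

*For odd $k$ it equals $4^{-1/(k+1)}$, and in general $\rho_k=1-(\ln4)/k+O(k^{-2})$.*

*(ii) Every $\epsilon$ that is achievable in all games satisfies $\sum_{j=0}^k(1-\epsilon_j)\le\ln4$. No smaller constant works for all $k$.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| $\rho_k$ | 0.500 | 0.618 | 0.707 | 0.755 | 0.794 | 0.871 |

The number $1-\epsilon_j$ is the payoff promised against budget $j$ in a state where an informed agent could secure $1$. Part (ii) says that these promises share a fixed total, however many budgets there are.

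### 3.2 Guarantees at the Initial Distribution

The growth of $\rho_k$ disappears if gaps are measured only at the start of the game.

**Theorem 3** *Every finite Markov game has a stationary profile $\pi$ with $\langle\mu,V^\pi_{i,j}-W^\pi_{i,j}\rangle\le1/2$ for all players $i$ and all budgets $j\le k$.*

Corollary 1 and Theorem 3 are proved in Appendix C.

## 4 Weighted Budget Selection

We now describe the rule behind Theorem 1. Lemma 1 in Appendix A turns any $\epsilon$ satisfying (1) into explicit weights $0=c_{-1}\le c_0\le\dots\le c_k\le1$ with

$$c_{j-1}\le\epsilon_jc_j,\qquad 1-c_j\le\epsilon_j(1-c_{j-1})\qquad(0\le j\le k).\tag{2}$$

---

**Algorithm 1** Weighted budget selection (for player $i$)

**Input:** stationary policies $\pi_{-i}$; weights satisfying (2).

1. Compute the robust values $V_0,\dots,V_k$ against $\pi_{-i}$.
2. For each state $s$, let $L(s)=\arg\max_{0\le l\le k}c_lV_l(s)$.
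3. Let $B(s)=\bigcup_{l\in L(s)}\arg\max_xT_l(s,x,V_l)$.
4. Output any stationary $\pi_i$ with $\pi_i(s)$ in the convex hull of $B(s)$ for all $s$.

---

For $k=1$ and $\epsilon=(1/2,1/2)$, the weights are $(c_0,c_1)=(1/2,1)$. The agent plays robustly wherever its robust value exceeds half its unattacked value.

**Proposition 1** *Against any stationary $\pi_{-i}$, every output of Algorithm 1 satisfies $W_j(s)\ge V_j(s)-\epsilon_j$ for all $j$ and $s$.*

The proof uses only that $T_j$ minimizes over a set that grows with $j$. It therefore applies to a single agent in a robust MDP with $k+1$ nested, compact, $s$-rectangular uncertainty sets. The lower bound also transfers (Appendix B.2). Hence every such MDP has a stationary policy that is $\epsilon_j$-optimal for the $j$-th set, for all $j$ and in all states, if and only if (1) holds.

## 5 Concluding Discussion

We characterized the guarantees that survive when the corruption budget of an ARNEQ is unknown. One stationary rule attains all of them, and memory does not improve the worst case.

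The games in Theorem 2 are general-sum, have many players, and have $\gamma$ close to $1$. We have not determined the achievable region for cooperative games, for fixed $n$, or for fixed $\gamma$. Nor do we claim that the constant in Theorem 3 is optimal. Our payoff guarantees also hold against an attacker who must keep $K$ fixed. An informed defender may do better against that attacker, however, so the corresponding gaps pose a separate question.

# Appendix

## A Proof of Existence (Theorem 1)

### A.1 Auxiliary Results

**Lemma 1** *If (1) holds, there are weights $0=c_{-1}\le c_0\le\dots\le c_k\le1$ satisfying (2).*

**Proof:** Suppose first that some $\epsilon_j=0$. Applying (1) with $m=j$ (if $j\ge1$) and with $m=j+1$ (if $j<k$) shows that all other tolerances equal $1$. Take $c_l=0$ for $l<j$ and $c_l=1$ for $l\ge j$.

Otherwise, set $c_{-1}=0$ and

$$c_j=\max\{1-\epsilon_j(1-c_{j-1}),\ c_{j-1}/\epsilon_j\}.$$

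This sequence is nondecreasing and satisfies (2), so it remains to show that $c_k\le1$. If the first term always attains the maximum, then $c_k=1-\alpha_{k+1}\le1$.

If not, let $m$ be the first index at which the second term is strictly larger. Then $m\ge1$ and $c_{m-1}=1-\alpha_m$. At any index $j$, the second term minus the first equals

$$\frac{1-\epsilon_j}{\epsilon_j}\big((1+\epsilon_j)c_{j-1}-\epsilon_j\big).$$

Hence $c_{m-1}>\epsilon_m/(1+\epsilon_m)$, and so $c_m>1/(1+\epsilon_m)\ge1/2$. For all $j>m$ we then have $c_{j-1}\ge1/2\ge\epsilon_j/(1+\epsilon_j)$, so the second term attains the maximum. Therefore $c_k=(1-\alpha_m)/\beta_m$, which is at most $1$ by (1). □

Fix a player $i$ and stationary $\pi_{-i}$. Define

$$G(s)=\max_{0\le l\le k}c_lV_l(s),\qquad H_j(s)=\frac{(G(s)-c_{j-1})^+}{1-c_{j-1}},$$

with $H_j=0$ if $c_{j-1}=1$.

**Lemma 2** *For all $j$ and $s$, we have $H_j(s)\ge V_j(s)-\epsilon_j$.*

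**Proof:** Since $H_j\ge0$, we may assume $V_j(s)>\epsilon_j$. Then $\epsilon_j<1$, so $c_{j-1}<1$ by (2). Because $G\ge c_jV_j$, it suffices to show that

$$\frac{c_jt-c_{j-1}}{1-c_{j-1}}\ge t-\epsilon_j\qquad\text{for } t\in[\epsilon_j,1].$$

Both sides are affine in $t$. At $t=\epsilon_j$ this is the first inequality of (2), and at $t=1$ it is the second. □

**Lemma 3** *If $x$ lies in the convex hull of $B(s)$, then $T_j(s,x,H_j)\ge H_j(s)$ for every $j$.*

**Proof:** By concavity in $x$, we may assume that $x$ maximizes $T_l(s,\cdot,V_l)$ for some $l\in L(s)$. If $H_j(s)=0$, the claim holds because the rewards and $H_j$ are nonnegative.

Otherwise $c_{j-1}<G(s)\le c_l$, which forces $l\ge j$. Let

$$\varphi(t)=\frac{c_lt-c_{j-1}}{1-c_{j-1}}.$$

This map is affine and increasing. Since $\varphi(0)\le0$ and $\varphi(1)\le1$, we have $\varphi(t)\le t$ on $[0,1]$. Moreover, $H_j\ge\varphi\circ V_l$ in all states, with equality at $s$. For every joint action $a$, it follows that

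$$(1-\gamma)\mathcal R_i(s,a)+\gamma\langle\mathcal P(s,a),H_j\rangle\ \ge\ \varphi\big((1-\gamma)\mathcal R_i(s,a)+\gamma\langle\mathcal P(s,a),V_l\rangle\big).$$

An increasing affine map commutes with expectations and minima. Using $l\ge j$, we obtain

$$T_j(s,x,H_j)\ge T_l(s,x,H_j)\ge\varphi\big(T_l(s,x,V_l)\big)=\varphi(V_l(s))=H_j(s).\qquad\square$$

**Proof of Proposition 1:** The map $F$ given by $(Ff)(s)=T_j(s,\pi_i(s),f)$ is a monotone contraction with fixed point $W_j$. Lemma 3 gives $FH_j\ge H_j$, and iterating gives $W_j\ge H_j$. Now apply Lemma 2. □

### A.2 The Proof of Theorem 1

We use Kakutani's theorem: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Take weights from Lemma 1. Map each stationary profile $\pi$ to the product, over players $i$ and states $s$, of the convex hulls of the sets $B(s)$ computed against $\pi_{-i}$. These values are nonempty and convex.

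Each $V_l$ is the fixed point of a $\gamma$-contraction that depends continuously on $\pi$, so $V_l$ is continuous in $\pi$. For fixed $l$, the conditions $c_lV_l(s)=G(s)$ and $T_l(s,x,V_l)=V_l(s)$ therefore define a closed set of pairs $(\pi,x)$. A finite union over $l$ shows that $\pi\mapsto B(s)$ has a closed graph.

By Carathéodory's theorem, every point of the convex hull is a mixture of $|\mathcal A_i|$ points of $B(s)$. Passing to convergent subsequences of these points and their weights shows that the convex hull also has a closed graph.

At a fixed point, each player's policy is an output of Algorithm 1 against the others. Proposition 1 completes the proof. □

## B Proof of Impossibility (Theorem 2)

The lower bound must overcome two obstacles. The defender can randomize and remember earlier attacks. The other players can also use their own tolerances to imitate an attacker, which blurs the difference between budgets. Our constructions allow for both.

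### B.1 Auxiliary Results

An *arena* is a finite rooted acyclic directed graph with four kinds of nodes:

- leaves, labelled $0$ or $1$;
- chance nodes;
- nodes where one distinguished player, the *defender*, chooses *safe* or *bold*;
- nodes where some *helpers* simultaneously choose *quiet* or *sabotage*, and their choices determine the successor.

Each helper is attached to exactly one node. We add $k$ idle players, so that $n>k$. Every player has two actions in every round. Actions taken away from a player's own nodes have no effect, although they appear in the history. Histories start at the root.

Payoffs are terminal. The defender receives the label of the leaf. A helper receives $0$ if it sabotaged at its node and $1$ otherwise. Idle players receive $0$. In this subsection, $V_j$ and $W_j$ are the defender's values for these undiscounted payoffs.

Fix $\epsilon\in(0,1]^{k+1}$ and $\theta\in(0,1)$. Call a profile *admissible* if:

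1. at every history at its node, each helper sabotages with probability at most $\theta$;
2. $V_j(h)-W_j(h)\le\epsilon_j$ for every history $h$ and budget $j$.

Let $0\le a\le b\le k$. An arena $Z$ has *type $(v,w)\in[0,1]^2$ on $[a,b]$* if the following holds. In every arena containing $Z$, under every admissible profile, each history $h$ at the root of $Z$ satisfies

$$V_j(h)\ge v\quad\text{and}\quad W_j(h)\le w\qquad(a\le j\le b).$$

Thus, once $Z$ is reached, the defender can secure $v$ by deviating, while a $j$-attack can hold its actual policy to $w$. Both statements hold up to an arbitrarily small error, which we suppress.

Let $C(a,b)$ be the closure of the set of types on $[a,b]$. Leaves show that $(0,0),(1,1)\in C(a,b)$. A chance node leading to two disjoint arenas shows that $C(a,b)$ is convex. Shrinking the interval $[a,b]$ can only enlarge $C(a,b)$.

A *$q$-test of length $r$* is a chain of $r$ nodes, each with $q$ new helpers. If all helpers sabotage at all $r$ nodes, the test *fails* and play ends at a leaf labelled $0$. Otherwise the test is *passed*.

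An attacker with budget at least $q$ can force failure. With a smaller budget, some helper at each node is uncorrupted. Under an admissible profile, the test then fails with probability at most $\theta^r$.

**Lemma 4 (Forced caution)** *Let $a<b$. If $(v,w)\in C(a,b)$ and $v>\epsilon_b$, then $(1,w)\in C(a,b-1)$.*

**Proof:** By taking limits, we may assume that some arena $Z$ has type $(v,w)$ on $[a,b]$. Put $\delta=v-\epsilon_b>0$.

Build an arena with stages $1,\dots,N$, each a defender node:

- *Safe* leads to $Z$.
- *Bold* leads to a new $b$-test of length $r$. Passing it leads to the next stage, or to a leaf labelled $1$ after stage $N$.

Fix an admissible profile and any history $h$ at one of the stages. Choosing safe shows that $V_b(h)\ge v$, so $W_b(h)\ge\delta$. A $b$-attack can make bold pay $0$. The defender must therefore choose safe at $h$ with probability at least $\delta$.

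Now let $a\le j\le b-1$, and consider a history at stage $1$. Always choosing bold gives $V_j\ge1-N\theta^r$. Under the actual policy, the final leaf is reached with probability at most $(1-\delta)^N$. An attacker who waits until $Z$ is reached thus gives $W_j\le w+(1-\delta)^N$.

Taking $N$ large, and then $r$ large, gives types converging to $(1,w)$. □

**Lemma 5 (Forced risk)** *Let $a<b$. If $(v,w)\in C(a,b)$ and $w<1-\epsilon_a$, then $(v,0)\in C(a+1,b)$.*

**Proof:** Again assume that $Z$ has type $(v,w)$ on $[a,b]$. Put $\delta=1-\epsilon_a-w>0$, and choose $r$ with $\theta^r\le\delta/3$.

Build an arena with stages $1,\dots,rN$, each a defender node:

- *Bold* leads to an $(a+1)$-test of length $r$. Passing it leads to a leaf labelled $1$.
- *Safe* leads to a node with one new helper, the *gatekeeper* of that stage. If the gatekeeper is quiet, play moves to $Z$. If it sabotages, play moves to the next stage, or to $Z$ after the last stage.

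Fix an admissible profile. Always choosing safe leads to $Z$ with certainty, so $V_j\ge v$ at stage $1$ for all $a\le j\le b$.

Divide the stages into $N$ consecutive blocks of length $r$, and let $h$ be any history at the start of a block. Choosing bold gives $V_a(h)\ge1-\theta^r$. Hence

$$W_a(h)\ge1-\theta^r-\epsilon_a\ge w+2\delta/3.$$

Let $p$ be the probability, from $h$ and without attack, that the defender chooses bold before reaching $Z$. An attacker who waits until $Z$ is reached gives $W_a(h)\le p+w$. Thus $p\ge2\delta/3$.

Reaching a later block requires $r$ gatekeepers to sabotage, which has probability at most $\theta^r\le\delta/3$. So, without attack, the defender chooses bold within the current block with probability at least $\delta/3$.

Now let $a+1\le j\le b$. Consider the $j$-attack that makes every gatekeeper sabotage, forces any test after bold to fail, and overrides no other action.

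Take any continuation of $h$ that ends with a bold choice in the current block. All gatekeepers along it have sabotaged. Under the attack, the factors in its probability that belong to those gatekeepers' choices become $1$, and all other factors are unchanged. The defender therefore still chooses bold within the block with probability at least $\delta/3$.

This holds at every history that starts a block, and bold pays $0$ under the attack. Hence $W_j\le(1-\delta/3)^N$ at stage $1$. Let $N\to\infty$. □

**Example 2** *Let $k=2$ and $\epsilon=(\rho,\rho,\rho)$ with $0<\rho<1$. Applying Lemma 4 to $(v,v)$ with $v\downarrow\rho$ gives $(1,\rho)\in C(0,1)$. Mixing this point with $(0,0)$ and applying the lemma again gives $(1,\rho^2)\in C(0,0)$. Budget $0$ then requires $1-\rho^2\le\rho$, that is, $\rho\ge(\sqrt5-1)/2$.*

For general $k$ we interleave the two constructions.

**Lemma 6** *If every arena has an admissible profile, then $\epsilon$ satisfies (1).*

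**Proof:** By the hypothesis and the definition of a type,

$$v-w\le\epsilon_j\qquad\text{whenever }(v,w)\in C(a,b)\text{ and }a\le j\le b.\tag{3}$$

We claim that $C(a,b)$ contains the two points

$$X_{a,b}=\Big(1,\ 1-\frac{1-\beta_{b+1}}{\alpha_a}\Big),\qquad Y_{a,b}=\Big(\frac{1-\alpha_a}{\beta_{b+1}},\ 0\Big).$$

By convexity, it then contains the segment between them, which lies on the line

$$\beta_{b+1}\,v+\alpha_a(1-w)=1.\tag{4}$$

We use downward induction on $b-a$.

*The point $X_{a,b}$.* If $b=k$, it is $(1,1)$. Otherwise the claim holds for $[a,b+1]$. By (3), the first coordinate of $Y_{a,b+1}$ is at most $\epsilon_{b+1}$. The first coordinate of $X_{a,b+1}$ is $1$. So the segment between them contains a point $(\epsilon_{b+1},w)$. Equation (4) for $[a,b+1]$ gives

$$\beta_{b+1}+\alpha_a(1-w)=1,$$

that is, $(1,w)=X_{a,b}$.

If $\epsilon_{b+1}=1$, this point already lies in $C(a,b+1)\subseteq C(a,b)$. If $\epsilon_{b+1}<1$, approach $(\epsilon_{b+1},w)$ along the segment through points with larger first coordinate. Lemma 4 and closedness give $X_{a,b}\in C(a,b)$.

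*The point $Y_{a,b}$.* If $a=0$, it is $(0,0)$. Otherwise the claim holds for $[a-1,b]$. By (3), the second coordinate of $X_{a-1,b}$ is at least $1-\epsilon_{a-1}$. The second coordinate of $Y_{a-1,b}$ is $0$. So the segment between them contains a point $(v,1-\epsilon_{a-1})$. Equation (4) for $[a-1,b]$ gives

$$\beta_{b+1}v+\alpha_a=1,$$

that is, $(v,0)=Y_{a,b}$.

If $\epsilon_{a-1}=1$, this point already lies in $C(a-1,b)\subseteq C(a,b)$. If $\epsilon_{a-1}<1$, approach $(v,1-\epsilon_{a-1})$ along the segment through points with smaller second coordinate. Lemma 5 and closedness give $Y_{a,b}\in C(a,b)$.

This proves the claim. Finally, let $1\le m\le k$ and apply (3) to $Y_{m,m}$. We get $1-\alpha_m\le\epsilon_m\beta_{m+1}=\beta_m$, which is (1). □

### B.2 The Proof of Theorem 2

Suppose that $\epsilon$ violates (1). Choose $\xi>0$ so small that the vector $\epsilon'_j=\min\{1,\epsilon_j+\xi\}$ still violates it. Then $\theta=\min_j\epsilon_j'$ lies in $(0,1)$. By Lemma 6, some arena has no admissible profile for $(\epsilon',\theta)$. Let $D$ be the length of its longest path.

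Turn this arena into a finite Markov game. A state consists of a node and the set of helpers that have sabotaged at their nodes. States at leaves are absorbing and pay the terminal payoffs in every round. All other states pay $0$. Choose $\gamma<1$ with $1-\gamma^D\le\xi$.

From any history and along any play, the discounted payoff lies between the terminal payoff minus $\xi$ and the terminal payoff. An $\epsilon$-agnostic ARNEQ of this game would therefore give every player a gap of at most $\epsilon'_j$ at each budget $j$, measured in terminal payoffs. For the defender, this is the second condition of admissibility.

Consider a helper at any history at its node. An attack on this helper cannot override the helper's own action. So it can secure $1$ by staying quiet, and it receives $1-p$ if it sabotages with probability $p$. Its gap is $p$ at every budget, and hence $p\le\theta$. This is the first condition of admissibility.

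The profile would thus be admissible, a contradiction. □

For the statement on robust MDPs in Section 4, use the same game with every helper fixed to quiet and every idle player fixed to one action. The choices of the $j$-attacks then form nested $s$-rectangular uncertainty sets for the defender. A stationary policy meeting the tolerances $\epsilon$ in every state would again give an admissible profile.

## C Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1:** (i) By Theorems 1 and 2, a common tolerance $\rho$ is achievable exactly when $\rho^m+\rho^{k+1-m}\ge1$ for $1\le m\le k$. The left side is increasing in $\rho$. In $m$, it is convex and symmetric about $(k+1)/2$, so the middle split is the binding one. For odd $k$ this gives $2\rho_k^{(k+1)/2}=1$. For even $k$ we have $\rho_{k-1}\le\rho_k\le\rho_{k+1}$, and the expansion follows.

(ii) By Theorem 2 and Lemma 1, there are weights satisfying (2). Rearranging (2) gives

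$$c_j-c_{j-1}\ge(1-\epsilon_j)\max\{c_j,\,1-c_{j-1}\}.$$

For $t\in[c_{j-1},c_j]$ we have $\max\{t,1-t\}\le\max\{c_j,1-c_{j-1}\}$. Therefore

$$\sum_{j=0}^k(1-\epsilon_j)\le\int_0^1\frac{dt}{\max\{t,1-t\}}=\ln4.$$

The constant is optimal because $(k+1)(1-\rho_k)\to\ln4$. □

**Proof of Theorem 3:** We extend the budget to real values. For $\kappa=j+\lambda$ with $j\in\{0,\dots,k-1\}$ and $\lambda\in[0,1]$, put $T_\kappa=(1-\lambda)T_j+\lambda T_{j+1}$. Define $V_{i,\kappa}$ and $W_{i,\kappa}$ by the fixed-point equations of Section 2.2. Both are continuous in $(\pi,\kappa)$ and nonincreasing in $\kappa$.

Consider the following correspondence on tuples $(\pi,\kappa_1,\dots,\kappa_n)$, where $\pi$ is stationary and $\kappa_i\in[0,k]$:

- $\pi_i(s)$ is mapped to $\arg\max_xT_{\kappa_i}(s,x,V_{i,\kappa_i})$;
- $\kappa_i$ is mapped to the projection of $\kappa_i+\langle\mu,V_{i,\kappa_i}\rangle-1/2$ onto $[0,k]$.

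Its graph is closed and its values are nonempty and convex, so it has a fixed point. At that point $W_{i,\kappa_i}=V_{i,\kappa_i}$. Fix a player $i$ and an integer budget $j$.

- If $j<\kappa_i$, then $\kappa_i>0$, so $\langle\mu,V_{i,\kappa_i}\rangle\ge1/2$. Hence $\langle\mu,W_{i,j}\rangle\ge1/2$.
- If $j>\kappa_i$, then $\kappa_i<k$, so $\langle\mu,V_{i,\kappa_i}\rangle\le1/2$. Hence $\langle\mu,V_{i,j}\rangle\le1/2$.
- If $j=\kappa_i$, the gap is zero.

Since all values lie in $[0,1]$, the gap at $\mu$ is at most $1/2$ in each case. □
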